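# Nonlinear Codes Approach the Full Cross-Layer Caching Gain in Two-Layer Networks with Few Files and Small User Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-layer caching network in which a server with $N$ files reaches its users through helpers, each serving $K_2$ users. We assume $2\le N\le K_2$ and user cache size $0<M_2\le 1/K_2$. We ask how much of the library a helper can leave unstored if the server is silent and the second-layer rate keeps its optimal value $N-NM_2$. The cut-set bound allows at most $M_2$ files. We show that linear codes can leave out nothing. We then construct a centralized nonlinear scheme, with vanishing error probability, that leaves out $(1-o(1))M_2$ files as $M_2\to0$ for fixed $N$ and $K_2$. The scheme is built on Ruzsa–Szemerédi graphs. Finally, we prove that the $o(1)$ term is at least $1/(4N\ln(2N/M_2))$ for every code. Hence the cut-set bounds of the two layers can be approached together, but cannot be met together.

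## I. Introduction

Caches near the users reduce peak traffic, and coded delivery enlarges this reduction [1]. When the users are reached through helpers that have their own caches, two rates matter: the rate $R_1$ of the server and the rate $R_2$ of each helper. Karamchandani et al. [2] showed that both can be minimized together up to constant multiplicative and additive gaps.

Zhang et al. [3] observed that a helper need not recover what its user already stores. They called the resulting saving the *cross-layer caching gain* (CCG). Their hybrid scheme uses it to lower $R_1$ at no cost in $R_2$, and has multiplicative and additive factors $1/48$ and $4$.

This raises the question of how large the CCG can be when $R_2$ must stay exactly optimal. There is an apparent conflict. To create multicast opportunities, a helper seems to need the contents of the user caches, and these are the contents that the CCG asks it to drop. We show that, for few files and small user caches, the conflict is complete for linear codes and almost disappears for nonlinear codes.

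### A. Main contributions

Let $2\le N\le K_2$, with any number $K_1$ of helpers. For $0<M_2\le1/K_2$, let $G(M_2)$ be the largest number of files by which the helper cache can fall short of the library when $R_1=0$ and $R_2$ is optimal.

- We construct a nonlinear scheme showing that $G(M_2)/M_2\to1$ as $M_2\to0$. This matches the cut-set bound to first order. It also gives $G(M_2)>0$ for all $0<M_2<1/K_2$ (Theorem 1).
- We prove that the corresponding gain of linear codes is zero. If $K_2\ge N+\lceil N\ln N\rceil$, a linear code with the memories of our scheme and a silent server reduces $R_2$ below $N$ by at most $(2+o(1))M_2$. Our scheme reduces it by $NM_2$ (Theorem 2).
- We prove a converse for arbitrary codes, which gives $G(M_2)\le M_2\big(1-\frac1{4N\ln(2N/M_2)}\big)$ (Theorem 3).

The gap analysis in [3] assumes $N\ge K_1K_2$. Our range overlaps that one only for $K_1=1$ and $N=K_2$, and we make no claim for $N>K_2$. Our scheme is centralized. The converses apply to decentralized schemes as well.

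### B. Related works

Later two-layer schemes include [4], [5] and, for few files, the coded placements of [6]. These schemes, like those of [2], [3], are linear. Liu, Zhang and Xie studied the tension between the two rates for one helper and two users; see the account in [6].

The closest nonlinear gain known to us is in private information retrieval with two messages and two databases. Sun and Jafar [7] and Tian, Sun and Chen [8] bound linear codes by the Ingleton inequality and then beat that bound. In [8], the storage at the optimal download rate drops from $1.5$ to about $1.44$. Their decoding pattern is that of two users who request two distinct files, and for $N=2$ our bound (4) is a counterpart of their linear bound.

Kaced and Romashchenko [9] showed that a conditional Ingleton inequality of Zhang and Yeung fails for almost entropic points. Their example suggested that a nonlinear gain might exist on the cut-set bound. The recent paper [10] obtains Ingleton violations from Ruzsa–Szemerédi graphs and asks whether they are useful in settings such as network coding. These graphs were used in [11] to reduce the subpacketization of linear caching schemes.

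Lemma 1 below is a bipartite version of the construction of Alon, Moitra and Sudakov [12]. Lemma 3 borrows from coding for memories with defects [13]. Theorem 3 uses the copy technique of Zhang and Yeung [14], iterated in the spirit of [15].

## II. System Model

The server holds independent uniform files $W=(W_1,\dots,W_N)$, each of $F$ symbols. It broadcasts to $K_1$ helpers, and each helper broadcasts to its own $K_2$ users. Sizes, entropies and dimensions are normalized by the file size, unless they are counted in symbols.

In the placement phase, each helper stores a function of $W$ of size $M_1$, and each user stores a function of $W$ of size $M_2$. In the delivery phase, each user requests a file. The server sends a message of size $R_1$. Each helper then sends a message of size $R_2$, computed from its cache and the server message. Each user decodes from its cache and the message of its helper.

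A tuple $(M_1,M_2,R_1,R_2)$ is *achievable* if, for every $\varepsilon>0$ and for arbitrarily large $F$, some code exceeds these sizes by at most $\varepsilon$ and has error probability at most $\varepsilon$ for every demand. It is *linearly achievable* if the symbols can be taken in a finite field with all caches and messages given by linear maps. Randomized placement adds nothing, since there are finitely many demands and the randomness can be fixed.

Throughout, $2\le N\le K_2$. For the users of one helper, $Z_k$ denotes the cache of user $k$ and $d_k$ its request. Two cut-set bounds [1], [2] are

$$\Delta_1\triangleq M_1+M_2+NR_1-N\ge0,\qquad \Delta_2\triangleq R_2+NM_2-N\ge0. \tag{1}$$

Chen, Fan and Letaief [16] gave a linear single-layer scheme with rate $N-NM_2$ for $N\le K_2$ and $M_2\le1/K_2$. A helper that stores the whole library can run it, so $N-NM_2$ is the optimal second-layer rate in this range.

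**Definition 1.** For $0<M_2\le1/K_2$, the CCG at the optimal second-layer rate is

$$G(M_2)\triangleq N-\min\{M_1:(M_1,M_2,0,N-NM_2)\text{ is achievable}\}.$$

By (1) and [16], $0\le G(M_2)\le M_2$.

## III. Nonlinear Caching Scheme: Exploiting the Full CCG

### A. Principle and results

Each file is split into a short *key* and a long *body*. Consider two files with keys $x$ and $x'$. Their bodies are encoded jointly in a table, and a user who knows one key can read the corresponding body from it. In doing so, the user skips certain entries, which are *hidden* from that key.

In most rows, exactly one entry is hidden from both keys. Adding one to these entries changes neither body, but shifts a checksum of the table by $x-x'$. A user caches $x$ plus the checksum. By making the change or not, the helper decides whether that user obtains $x'$ or $x$. To locate the entries, the helper needs little more than $x-x'$, so it stores almost one key less than the library.

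**Theorem 1.** *Let $2\le N\le K_2$ and $K_1\ge1$. For every prime $Q\ge11$ and every $0<M_2\le Q^{-2Q^5}/K_2$,*

$$G(M_2)\ge\Big(1-\frac{8(N-1)}{\log_2Q}\Big)M_2. \tag{2}$$

*Consequently, as $K_2M_2\to0$,*

$$1-\frac{G(M_2)}{M_2}=O\Big(\frac{N}{\log\log(1/(K_2M_2))}\Big), \tag{3}$$

*and $G(M_2)>0$ for all $0<M_2<1/K_2$.*

The rest of this section proves Theorem 1.

### B. Keys and tables

Let $r=Q^5$, and identify $\mathcal A=\{0,\dots,Q-1\}^r$ with $\mathbb F_Q^r$. For a set $\mu\subset\mathcal A\times\mathcal A$, let $V_\mu$ and $V'_\mu$ be its projections on the first and second coordinates.

**Lemma 1.** *The pairs in $\mathcal A\times\mathcal A$ can be labeled regular or irregular, and partitioned into $L\le Q^{2r}$ classes, with the following properties.*

1. *All pairs $(u,u')$ in a class $\mu$ have the same difference $\delta_\mu=u-u'$.*
2. *At most a fraction $1/(4Q)$ of the pairs are irregular, and each of them forms a class by itself.*
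3. *The regular pairs form at most $(20Q)^r$ classes.*
4. *A regular pair lies in $V_\mu\times V'_\mu$ only if $\mu$ is its own class.*

**Lemma 2.** *For all large $B$, there is an $\mathbb F_Q$-linear code $\mathcal X\subset\mathcal A^B$ of dimension $D=\lfloor(1-2/Q)rB\rfloor$ with two properties. Every nonzero codeword has more than $B/Q$ nonzero blocks. Any two blocks of a uniform codeword are independent and uniform on $\mathcal A$.*

Both lemmas are proved in Appendix A. Keys will be codewords of $\mathcal X$. From now on $Q$ is fixed and $B\to\infty$.

Call $(x,x')\in\mathcal X^2$ *good* if at most $B/Q$ of the block pairs $(x_b,x'_b)$ are irregular. For independent uniform keys, the events that the blocks are irregular are pairwise independent, and each has probability at most $1/(4Q)$. By Chebyshev's inequality, the pair is good with probability tending to one.

The *profile* of $(x,x')$ is the list of the classes of its $B$ block pairs. Good pairs have at most $2^B(20Q)^{rB}Q^{2rB/Q}$ profiles. Such a profile can therefore be stored in $\lceil\kappa rB\rceil$ symbols, where

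$$\kappa=1+\log_Q20+3/Q.$$

A *table* is an array $y\in\mathbb F_Q^{B\times L}$ whose columns are indexed by the classes. Its *checksum* $\ell(y)\in(\mathbb F_Q^r)^B$ has blocks $\ell(y)_b=\sum_\mu y_{b,\mu}\delta_\mu$, reduced modulo $Q$.

**Lemma 3.** *Each good pair $(x,x')$ can be assigned a seed $s$ of $O(\log B)$ symbols. The seed specifies integers $a,a'\le BL$ and two sets of tables $T_0(s),T_1(s)$, each of size $Q^{a+a'}$. For all $w\in\mathbb F_Q^a$ and $w'\in\mathbb F_Q^{a'}$, there are tables $y_0\in T_0(s)$ and $y_1\in T_1(s)$ such that:*

1. *for $c\in\{0,1\}$, $w$ is determined by $(y_c,s,x)$, and $w'$ is determined by $(y_c,s,x')$;*
2. *$y_1$ is determined by $y_0$, $s$ and the profile;*
3. *$\ell(y_0)\in\mathcal X$ and $\ell(y_1)=\ell(y_0)+x-x'$.*

*Proof.* For $c\in\{0,1\}$, let $E_c$ be the set of tables with all row sums equal to $c$ and with $\ell(y)\in\mathcal X$. These sets do not depend on the keys, and $E_0$ is a linear space.

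Let $f$ be the table whose row $b$ has a one at the class of $(x_b,x'_b)$ and zeros elsewhere. It is determined by the profile, and $\ell(f)=x-x'\in\mathcal X$. Hence $E_1=E_0+f$.

Say that entry $(b,\mu)$ is hidden from $x$ if $x_b\in V_\mu$, and hidden from $x'$ if $x'_b\in V'_\mu$. Let $\pi$ and $\pi'$ be the linear maps that set to zero the entries hidden from $x$ and from $x'$, respectively. Then $\pi f=\pi'f=0$. Define

$$U=E_0\cap\ker\pi,\qquad J=U\cap\ker\pi'.$$

Let $j\in J$. In a regular row, only one entry is hidden from both keys, by Lemma 1. The row sum of $j$ is zero, so $j$ vanishes in that row. This has two consequences.

- The codeword $\ell(j)$ has at most $B/Q$ nonzero blocks, so $\ell(j)=0$.
- The space $J$ is determined by the profile, since the profile reveals $(x_b,x'_b)$ in every irregular row.

Set $a=\dim E_0-\dim U$, $a'=\dim U-\dim J$ and $a''=\dim J$, counted in symbols. Draw three independent uniform $BL\times BL$ matrices, and let $P,P',P''$ consist of their first $a,a',a''$ rows, respectively. Then

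$$P\pi:E_0/U\to\mathbb F_Q^{a},\qquad P'\pi':U/J\to\mathbb F_Q^{a'},\qquad P'':J\to\mathbb F_Q^{a''}$$

are uniform linear maps between spaces of equal dimension. Each is singular with probability at most $1/(Q-1)$, so all three are invertible with probability more than $1/2$.

There are at most $Q^{2rB}$ key pairs. By the union bound, some fixed list of $O(B)$ matrix triples contains a suitable triple for every good pair. The seed consists of $a$, $a'$ and the index of such a triple. It also determines $a''=\dim E_0-a-a'$.

Consider the map $\Phi(y)=(P\pi y,\,P'\pi'y,\,P''y)$. If $y\in E_0$ and $\Phi(y)=0$, the three components give in turn $y\in U$, $y\in J$ and $y=0$. Thus $\Phi$ maps $E_0$, and hence its coset $E_1$, bijectively onto $\mathbb F_Q^{a+a'+a''}$.

Let $T_c(s)=\{y\in E_c:P''y=0\}$, which has $Q^{a+a'}$ elements. Let $y_c$ be the unique table in $E_c$ with $\Phi(y_c)=(w,w',0)$. Property 1 holds because $\pi$ depends only on $x$, and $\pi'$ only on $x'$.

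Finally, let $j$ be the unique element of $J$ with $P''j=-P''f$. The table $y_0+f+j$ lies in $E_1$ and has image $(w,w',0)$. Therefore

$$y_1=y_0+f+j.$$

Both $f$ and $j$ are determined by the seed and the profile, which proves property 2. Since $\ell(f)=x-x'$ and $\ell(j)=0$, property 3 follows. ∎

### C. Placement and delivery

Let $F=\lceil D/M_2\rceil$. We have $M_2\le1/(K_2L)$ and, for large $B$, $D\ge4B$. Hence $F\ge DK_2L\ge D+2K_2BL$.

The first $D$ symbols of file $n$ select its key $x^n\in\mathcal X$. In the remaining body, reserve $K_2$ left segments and $K_2$ right segments, all disjoint and of length $BL$. We declare an error unless all pairs $(x^i,x^{i+1})$, $1\le i<N$, are good. The probability of this error tends to zero.

For each $i<N$ and each $k\le K_2$, apply Lemma 3 to $(x^i,x^{i+1})$, with seed $s_i$ and lengths $a_i,a'_i$. Take

- $w$ to be the first $a_i$ symbols of right segment $k$ of file $i$, and
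- $w'$ to be the first $a'_i$ symbols of left segment $k$ of file $i+1$.

Denote the resulting tables by $y_0^{i,k}$ and $y_1^{i,k}$. Body symbols that enter no table are called *loose*. A table in $T_c(s_i)$ is described by $a_i+a'_i$ symbols. Thus one table for each $(i,k)$, together with the loose symbols, takes exactly $N(F-D)$ symbols.

**1) Placement at helpers.** Every helper stores the seeds, the $N-1$ profiles, the loose symbols and all the tables $y_0^{i,k}$. This takes

$$N(F-D)+(N-1)\kappa rB+O(\log B)$$

symbols.

**2) Placement at users.** User $k$ of every helper stores

$$Z_k=x^1+\sum_{i=1}^{N-1}\ell(y_0^{i,k}).$$

This is a codeword of $\mathcal X$, so it takes $D\le M_2F$ symbols.

**3) Delivery.** The server sends nothing. Let $c(i,k)=1$ if $i<d_k$, and $c(i,k)=0$ otherwise. The helper sends the demands of its users, the seeds, the loose symbols and all the tables $y^{i,k}_{c(i,k)}$. It can compute these tables by property 2 of Lemma 3. The message has $N(F-D)+O(\log B)$ symbols.

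**4) Decoding.** By property 3, user $k$ obtains

$$Z_k-\sum_{i=1}^{N-1}\ell\big(y^{i,k}_{c(i,k)}\big)=x^1-\sum_{i<d_k}(x^i-x^{i+1})=x^{d_k}.$$

With this key, property 1 lets it read the part of file $d_k$ held in each table, including the tables with other user indices. The rest of the file is loose and is received directly.

As $B\to\infty$, we have $D/F\to M_2$, so $R_2\to N-NM_2$. The size of the helper cache gives

$$\frac{G(M_2)}{M_2}\ge N-\frac{(N-1)\kappa}{1-2/Q}=1-(N-1)\frac{\log_Q20+5/Q}{1-2/Q}.$$

For $Q\ge11$, the last fraction is at most $8/\log_2Q$. This proves (2).

For (3), let $\lambda=\log_2(1/(K_2M_2))$ be large, and choose a prime $Q\in[\lambda^{1/6}/2,\lambda^{1/6}]$. Then $2Q^5\log_2Q\le Q^6\le\lambda$, so (2) applies.

Lastly, (2) gives $G(M_2)>0$ for all sufficiently small $M_2$. Memory sharing with the scheme of [16] at $M_2=1/K_2$ preserves $R_1=0$ and $\Delta_2=0$. It extends the positivity to all $M_2<1/K_2$. ∎

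## IV. Performance Limits

### A. Linear codes

**Theorem 2.** *Let $2\le N\le K_2$. Every linearly achievable tuple satisfies*

$$\Delta_2\ge\frac{N-1}{2}\,(N-M_1-NR_1). \tag{4}$$

*If also $R_1=0$ and $K_2\ge N+m$, where $m=\lceil N\ln N\rceil$, then*

$$N-R_2\le2M_2+(N+m)\Delta_1. \tag{5}$$

The proof is in Appendix B.

**Remark 1 (Comparison with linear schemes).** By (4), a linear code with $R_1=0$ and $R_2=N-NM_2$ needs $M_1\ge N$. This covers the hybrid scheme of [3] for every choice of its parameters, and the schemes of [2], [4]–[6].

The scheme of Theorem 1 has $\Delta_1=o(M_2)$. With the same memories and a silent server, (5) limits the second-layer saving $N-R_2$ of a linear code to $(2+o(1))M_2$, whereas our scheme saves $NM_2$. The ratio of the two savings is thus at least $N/2$ in the limit, provided that $K_2\ge N+m$.

### B. Arbitrary codes

**Theorem 3.** *Let $2\le N\le K_2$ and $0<M_2\le N$. Every achievable tuple satisfies*

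$$\Delta_2+N\ln\frac{2N}{M_2}\cdot\Delta_1\ge\frac{M_2}{4}. \tag{6}$$

*In particular, for $M_2\le1/K_2$,*

$$1-\frac{G(M_2)}{M_2}\ge\frac1{4N\ln(2N/M_2)}.$$

The proof of (6) is in Appendix C. The second statement is the case $R_1=\Delta_2=0$, in which $\Delta_1=M_2-G(M_2)$ at the smallest $M_1$.

The three theorems also bound how far the first-layer rate can fall at no cost in the second layer.

**Corollary 1.** *Fix $2\le N\le K_2$. Let $0<M_2\le1/K_2$ and $M_1=N-M_2$, and let $R_1^*$ be the least server rate that is achievable with $R_2=N-NM_2$. Then*

$$\frac{M_2}{4N^2\ln(2N/M_2)}\le R_1^*\le M_2-G(M_2),$$

*and the right side is $o(M_2)$ as $M_2\to0$. Linear codes need $R_1\ge M_2/N$.*

*Proof.* Here $\Delta_1=NR_1$ and $\Delta_2=0$, so the two lower bounds are (6) and (4). For the upper bound, take a code attaining $G(M_2)$ in which all helpers store the same content. Such a code exists because, with a silent server, the code of one helper can be copied to the others. Let the server broadcast the part of this content that does not fit in the helper cache. ∎

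**Remark 2 (Tension between the layers).** At $M_1=N-M_2$, the rate $R_1=0$ is achievable by storing complementary parts of the library at the helpers and the users. The rate $R_2=N-NM_2$ is achievable as well. Corollary 1 shows that the two are not achievable together. In this range, the true rate region is therefore not a quadrant of the kind used as an outer bound in [2], [3].

## V. Conclusions

For $2\le N\le K_2$ and $M_2\le1/K_2$, we studied the CCG that is available with a silent server and an optimal second-layer rate. It is zero for linear codes. For general codes it is strictly less than the user cache size, and its ratio to that size tends to one as $M_2\to0$.

The construction needs extremely small user caches, so it marks a limit and is not a practical design. For fixed $N$ and $K_2$, the relative loss $1-G(M_2)/M_2$ lies between the orders $1/\log(1/M_2)$ and $1/\log\log(1/M_2)$. Its exact order remains open, as does the case $N>K_2$.

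## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Differences and inner products are taken over the integers. Let $\rho$ be the mean of $\|u-u'\|^2$ for independent uniform $u,u'\in\mathcal A$. Call $(u,u')$ regular if

$$\big|\|u-u'\|^2-\rho\big|\le r.$$

The variance of $\|u-u'\|^2$ is at most $rQ^4/4$. By Chebyshev's inequality, the fraction of irregular pairs is at most $Q^4/(4r)=1/(4Q)$.

The number of vectors $z\in\mathbb Z^r$ with $\|z\|^2\le2r$ is at most

$$2^{2r}\Big(\sum_{t\in\mathbb Z}2^{-t^2}\Big)^r\le9^r.$$

A greedy coloring of $\mathcal A$ with $9^r$ colors therefore gives different colors to any two distinct points at squared distance at most $2r$.

Classify the regular pairs $(u,u')$ by three data: the difference $\delta=u-u'$, the inner product $\langle u,\delta\rangle$, and the color of $u$. Put each irregular pair in a class by itself. The number of regular classes is at most $(2Q)^r\cdot2rQ^2\cdot9^r\le(20Q)^r$. This gives properties 1–3.

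Suppose that a regular pair $(u,u')$ lies in $V_\mu\times V'_\mu$. Then $\mu$ is not an irregular singleton. Let $\delta$ be its difference, and put $v=u'+\delta$. Both $u$ and $v$ lie in $V_\mu$, so they have the same color and $\langle u-v,\delta\rangle=0$. Hence

$$\|u-v\|^2=\|u-u'\|^2-\|\delta\|^2\le2r,$$

because both terms on the right are within $r$ of $\rho$. The coloring forces $u=v$, so $(u,u')=(v,u')\in\mu$. ∎

*Proof of Lemma 2.* Choose a $D$-dimensional subspace $\mathcal X$ uniformly at random.

At most $2^BQ^{rB/Q}$ vectors have at most $B/Q$ nonzero blocks. Each nonzero one lies in $\mathcal X$ with probability at most $Q^{D-rB}\le Q^{-2rB/Q}$.

At most $B^2Q^{2r}$ vectors are supported on two blocks. Each nonzero one lies in $\mathcal X^\perp$ with probability at most $Q^{-D}$.

Both union bounds tend to zero, so some $\mathcal X$ avoids both events. Avoiding the second means that $\mathcal X$ projects onto every pair of blocks, which is the stated independence. ∎

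## Appendix B: Proof of Theorem 2

Consider one helper, and fix the demands at all other helpers. We omit terms that vanish with $\varepsilon$. For a vector $v$ in the library space, let $v_n$ be its component in file $n$.

Let $\mathcal K_d$ be the kernel of the helper message for demand $d$, so that $\dim\mathcal K_d\ge N-R_2$. If the error probability is below $1/2$, then

$$v\in\mathcal K_d\ \text{ and }\ Z_kv=0\quad\Longrightarrow\quad v_{d_k}=0. \tag{7}$$

Otherwise user $k$ could not distinguish $W$ from $W+v$.

### A. Proof of (4)

Use the $N$ *cyclic demands*. In demand $j\in\{0,\dots,N-1\}$, user $k\le N$ requests file $k+j$, with indices modulo $N$. Write $\mathcal K_j$ for the corresponding kernels.

Let $\Gamma$ be the common kernel of the helper cache and the $N$ server messages. Then $g\triangleq\dim\Gamma\ge N-M_1-NR_1$, and $\Gamma\subset\mathcal K_j$ for all $j$. By (7), each $Z_k$ with $k\le N$ is injective on $\Gamma$.

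Also by (7), the map $v\mapsto(Z_1v,\dots,Z_Nv)$ is injective on $\mathcal K_j$. Its target has dimension at most $NM_2$, so the image of $\mathcal K_j$ has codimension at most $\Delta_2$. Hence the subspace

$$S_j=\{(\gamma^1,\dots,\gamma^N)\in\Gamma^N:\ \text{some }v\in\mathcal K_j\text{ has }Z_kv=Z_k\gamma^{k+j}\text{ for all }k\le N\}$$

has codimension at most $\Delta_2$ in $\Gamma^N$.

Take an element of $S_j$ and its vector $v$. Applying (7) to $v-\gamma^{k+j}$ gives $v_n=(\gamma^n)_n$ for every $n$. In particular, $v$ does not depend on $j$.

On $S_0\cap S_1$, we therefore have $Z_k\gamma^k=Z_kv=Z_k\gamma^{k+1}$, so $\gamma^k=\gamma^{k+1}$ for all $k$. It follows that

$$Ng-2\Delta_2\le\dim(S_0\cap S_1)\le g,$$

which gives (4).

### B. Proof of (5)

Now let $\Gamma$ be the common kernel of the helper cache and the server messages for all $N^{K_2}$ demands of this helper. Since $R_1=0$, we have $g=\dim\Gamma\ge N-M_1$. Every $Z_k$ is injective on $\Gamma$, so $g\le M_2$. The subspace

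$$\mathcal V=\{v:Z_kv\in Z_k\Gamma\text{ for all }k\le N+m\}$$

has codimension at most $(N+m)(M_2-g)\le(N+m)\Delta_1$.

For $v\in\mathcal V$, let $\phi_k(v)$ be the element of $\Gamma$ with $Z_k\phi_k(v)=Z_kv$. Define

$$\mathcal V(k,n)=\{v\in\mathcal V:v_n=\phi_k(v)_n\}.$$

Then $\bigcap_n\mathcal V(k,n)=\Gamma$ for each $k$. By (7), $\mathcal V\cap\mathcal K_d\subset\mathcal V(k,d_k)$ for all $k\le N+m$.

We choose the demand one user at a time, and write $A_k=\bigcap_{i\le k}\mathcal V(i,d_i)$. Set $d_k=k$ for $k\le N$. A vector $v\in A_N$ is determined by $\phi_1(v),\dots,\phi_N(v)$, so $\dim A_N\le Ng$.

For $k>N$, the codimensions in $A_{k-1}$ of the $N$ subspaces $A_{k-1}\cap\mathcal V(k,n)$ sum to at least $\dim A_{k-1}-g$. Some choice of $d_k$ therefore gives

$$\dim A_k-g\le(1-1/N)(\dim A_{k-1}-g).$$

After $m$ such steps, $\dim A_{N+m}\le g+(N-1)g/N\le2M_2$. Thus

$$N-R_2\le\dim\mathcal K_d\le2M_2+(N+m)\Delta_1.\qquad∎$$

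## Appendix C: Proof of Theorem 3

Let $Y_j$ be the helper message for cyclic demand $j$, and let $Y=(Y_0,\dots,Y_{N-1})$. We omit the terms from Fano's inequality and the other terms that vanish with $\varepsilon$. The number of steps below does not depend on $F$, so their total vanishes too.

Put $g=H(W|Y)$ and $e=M_2-g$. The tuple $Y$ is a function of the helper cache and $N$ server messages, and $(Y,Z_1)$ determines $W$. Hence $0\le e\le\Delta_1$.

### A. Information in one file

Fix $n$ and $j$, and let $k\le N$ be the user who requests file $n$ in demand $j$. Since $(Y,Z_k)$ determines $W$ and $(Y_j,Z_k)$ determines $W_n$,

$$g-H(W_n|Y)=H(W|Y,W_n)\le H(Z_k|Y_j,W_n)\le M_2-H(W_n|Y_j).$$

Therefore

$$I(W_n;Y|Y_j)\le e. \tag{8}$$

### B. Revealing copies of files

Let $W,W^{(1)},W^{(2)},\dots$ be conditionally independent and identically distributed given $Y$. We choose indices $n_1,n_2,\dots$ in turn, and put

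$$C_i=(W^{(1)}_{n_1},\dots,W^{(i)}_{n_i}),\qquad u_i=H(Y|C_i).$$

We have $H(W|C_i)=u_i+g$, so some $n$ satisfies $H(W_n|C_i)\ge(u_i+g)/N$. Take $n_{i+1}=n$. The triples $(W,Y,C_i)$ and $(W^{(i+1)},Y,C_i)$ have the same distribution, so

$$u_i-u_{i+1}=H(W_n|C_i)-H(W_n|Y)\ge\frac{u_i+g}{N}-g.$$

Equivalently, $u_{i+1}-(N-1)g\le(1-1/N)\big(u_i-(N-1)g\big)$. Let $t=\lceil N\ln(2N/M_2)\rceil$. Since $u_0\le N$ and $g\le M_2$,

$$u_t\le(N-1)M_2+M_2/2. \tag{9}$$

### C. Combining the bounds

Conditional independence given $Y$, together with (8), yields $I(C_t;Y|Y_j)\le te$. Also,

$$H(Y|Y_j)\ge N-g-R_2=(N-1)M_2+e-\Delta_2.$$

Hence, for every $j$,

$$H(Y|Y_j,C_t)\ge\theta\triangleq(N-1)M_2-\Delta_2-(t-1)e.$$

It follows that

$$u_t\le\sum_jH(Y_j|C_t)=\sum_j\big(u_t-H(Y|Y_j,C_t)\big)\le N(u_t-\theta).$$

So $N\theta\le(N-1)u_t$. Substituting (9) gives

$$\Delta_2+(t-1)e\ge\frac{N-1}{2N}M_2\ge\frac{M_2}{4}.$$

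Since $t-1\le N\ln(2N/M_2)$ and $0\le e\le\Delta_1$, this proves (6). ∎
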